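# A Short Proof of Factored Learning and Filtering for Always-Executable STRIPS Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Amir's theorem on learning always-executable STRIPS actions from partial observations. When knowledge factors by fluent and observations are conjunctions of literals, the set of possible states and action models can be updated exactly in linear time. If each of $n$ fluents is observed at least once every $k$ steps, for fixed $k$, its representation stays of size $O(|\varphi_0|+nm^k)$, where $m$ is the number of actions and $\varphi_0$ is the initial formula. The proof rests on one fact: a constant map sends every nonempty set to the same singleton. It needs no transition axioms, consequence finding or distribution theorems. We also supply a linear-time normalization of the input that the original statement needs. Keeping an unnormalized CNF input entirely in CNF has a one-time quadratic cost, which we show is unavoidable.

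## 1 Introduction

An agent that does not know what its actions do must often learn from delayed evidence. Suppose that it leaves a dark room, presses two buttons, and later sees that the room is lit. Either button may be responsible. To learn exactly, the agent must keep every explanation that fits its observations, together with the state that each one predicts.

Amir [1] calls this problem *simultaneous learning and filtering* (SLAF). His main result concerns always-executable STRIPS actions, knowledge that factors by fluent, and observations that are conjunctions of literals. It says that an exact update takes linear time, and that the clauses mentioning a fluent grow by at most one literal per step until that fluent is determined. Frequent observations therefore keep the formula small. This is Corollary 18 of [1], which rests on Theorems 16 and 17 there.

In this paper we prove these statements directly from the definition of filtering. First, we normalize the formula so that its fluent-free part records which action models are possible. Then an action only adds one guard literal to each clause that mentions a fluent, and two new clauses per fluent. We check this update for one action model at a time. The printed statements need some small repairs, which we identify and justify in Sections 4.1 and 4.3. We do not treat conditional effects or failed actions.

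Earlier proofs take a longer route. The paper [1] prints none, and the closest one we know is in the journal treatment of Amir and Chang [2]. They axiomatize transitions over two copies of the fluents and show that consequence finding computes filtering (their Lemma 3.1, Corollary 3.2 and Theorem 3.3). They then verify the STRIPS algorithm against that general procedure. For STRIPS actions, two paragraphs replace this whole chain. Their algorithm also learns the preconditions of successful actions, and Section 4.2 shows that this costs us little more. Other work [7, 8] covers richer action languages using logical circuits, whereas the theorem here concerns flat formulae over the original vocabulary.

The encoding and the factorization are Amir's, and our procedure is a clausal form of his. The count of clause lengths follows [2, Appendix B.8]. Progressing a known action by forgetting old values and asserting new ones appears in [5] and [3], and Liu and Lakemeyer [6] used forgetting to simplify proofs about progression. Our normalization is ordinary variable elimination [4]. Our contribution is the argument through guards and a nonemptiness invariant.

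## 2 Filtering STRIPS Action Models

Let $\mathcal P$ be a set of $n$ fluents and $\mathcal A$ a set of $m$ actions. A *state* chooses one literal from $\{f,\neg f\}$ for each $f\in\mathcal P$. The letter $l$ always denotes such a literal. An *observation* is a conjunction of distinct such literals, possibly empty.

For each action $a$ and fluent $f$ there are three *effect propositions*, $a^f$, $a^{\neg f}$ and $a^{f\circ}$. They say that $a$ makes $f$ true, makes it false, or keeps its value. The formula *base* says that exactly one of each triple holds. An *action model* $M$ is an assignment to the effect propositions that satisfies *base*. It gives each action $a$ a map $a_M$ on states. On each fluent, this map is either constant or the identity.

A *transition belief formula* $\varphi$ is a formula over fluents and effect propositions. We identify it with the set of pairs $\langle s,M\rangle$ that satisfy it. Thus $\equiv$ and $\models$ are relative to *base*, a fixed 3-CNF of size $O(nm)$ that we leave implicit.

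**Definition 1 (Filtering [1])** *For an action $a$ and an observation $o$,*

$$Filter[a](\varphi)=\{\langle a_M(s),M\rangle \mid \langle s,M\rangle\models\varphi\},\qquad Filter[o](\varphi)=\varphi\wedge o.$$

## 3 Logical Filtering with Guards

### 3.1 Representing Factored Belief States

Let $L_f=\{f\}\cup\{a^f,a^{\neg f},a^{f\circ}\mid a\in\mathcal A\}$. A formula is *fluent-factored* if it is given as $\varphi=\bigwedge_{f\in\mathcal P}\varphi_f$, with each $\varphi_f$ over $L_f$. Its size $|\varphi|$ counts symbols, each occupying one machine word. In particular, $|\varphi|\ge n$.

We store $\varphi_f$ as a list of conjuncts. These may be arbitrary formulae; for a CNF they are its clauses. Write

$$\varphi_f=\xi_f\wedge\psi_f,$$

where $\psi_f$ collects the conjuncts that mention $f$ and $\xi_f$ collects the rest. We say that $\varphi$ has *$f$-width at most $k$* if every conjunct of $\psi_f$ is a clause with at most $k$ literals. A CNF with this property is what [1] calls an $f$-$k$-CNF.

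Let $C|_l$ be the result of substituting into $C$ the truth value that makes $l$ true. For a clause, this means dropping it if it contains $l$, and erasing $\neg l$ otherwise. The values that $\psi_f$ allows under a model $M$ form the set

$$V_f(M)=\{l\in\{f,\neg f\}\mid M\models\psi_f|_l\}.$$

Each conjunct mentions at most one fluent, so

$$\langle s,M\rangle\models\varphi\quad\text{iff}\quad M\models\bigwedge_f\xi_f\ \text{ and }\ s\in\prod_f V_f(M).\tag{1}$$

**Definition 2 (Closed Formula)** *A fluent-factored formula is* closed *if, for every $f$, the set $V_f(M)$ is nonempty whenever $M\models\xi_f$.*

To *close* a formula, add the conjunct $\psi_f|_f\vee\psi_f|_{\neg f}$ to each $\xi_f$. This conjunct says exactly that $V_f(M)\neq\emptyset$. It follows from $\psi_f$ and can be written in linear time. Hence every fluent-factored formula has an equivalent closed form of linear size.

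### 3.2 Filtering Closed Formulae

Figure 1 gives the update. Its output is always closed, as we prove below, so in a sequence of updates Step 0 runs at most once.

> PROCEDURE Guard-SLAF($a,o,\varphi$)
>
> $a$ an action, $o$ an observation, $\varphi$ fluent-factored.
>
> 0. Close $\varphi$, unless it is already known to be closed.
> 1. For every $f$, replace each conjunct $C$ that mentions $f$ by $\neg a^{f\circ}\vee C$.
> 2. For every $f$, add the clauses $\neg a^f\vee f$ and $\neg a^{\neg f}\vee\neg f$.
> 3. For every literal $l$ of $o$, replace each conjunct $C$ that mentions its fluent by $C|_l$, and then add the unit clause $l$.
>
> Return the resulting formula.

**Figure 1.** One step of learning and filtering.

**Example 3** *Let $f$ say that the room is lit, and let $a,b$ be the two buttons. We start from the closed formula $\neg f$. Pressing $a$ without an observation gives*

$$(\neg a^{f\circ}\vee\neg f)\wedge(\neg a^f\vee f)\wedge(\neg a^{\neg f}\vee\neg f).$$

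*Pressing $b$ and observing $f$ then gives*

$$(\neg b^{f\circ}\vee\neg a^{f\circ})\wedge(\neg b^{f\circ}\vee\neg a^{\neg f})\wedge\neg b^{\neg f}\wedge f.$$

*So either $b$ turns the light on, or $a$ turns it on and $b$ leaves it alone.*

## 4 Exact and Compact Learning

### 4.1 Always-Executable Actions

**Theorem 4 (Main Theorem)** *Let $\varphi$ be any fluent-factored formula, $a$ an always-executable STRIPS action, and $o$ a conjunction of literals. Let $\varphi'$ be the output of Guard-SLAF($a,o,\varphi$).*

1. *$\varphi'\equiv Filter[o](Filter[a](\varphi))$. It is fluent-factored and closed, and it is computed in time $O(|\varphi|)$.*
2. *If $\varphi$ has $f$-width at most $k$, with $k\ge1$, then $\varphi'$ has $f$-width at most $k+1$.*
3. *If $o$ mentions $f$, then $\varphi'$ has $f$-width at most 1. If $\varphi\models a^l$ for some $l\in\{f,\neg f\}$, then including $l$ in $o$ gives an equivalent output of $f$-width at most 1.*
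4. *If $\varphi$ is a CNF, then so is $\varphi'$, apart from any conjuncts added in Step 0. These contain no fluents and can be put in CNF in time $O(|\varphi|^2)$.*

PROOF. Step 0 preserves equivalence and leaves every $\psi_f$ unchanged, so assume that $\varphi$ is closed. Steps 1 and 2 leave $\xi_f$ alone and turn $\psi_f$ into

$$(a^{f\circ}\Rightarrow\psi_f)\wedge(a^f\Rightarrow f)\wedge(a^{\neg f}\Rightarrow\neg f).\tag{2}$$

Fix $M\models\xi_f$. By (2), the set $V_f(M)$ is unchanged if $a$ keeps $f$, and becomes $\{l\}$ if $a$ makes $l$ true. The old set is nonempty, so in both cases the new set is its image under the action, and is again nonempty. If $M$ satisfies every $\xi_f$, then $a_M$, acting on each fluent separately, maps the product of the old sets onto the product of the new ones. Any other $M$ occurs in no pair, before or after. By (1), Steps 1 and 2 produce a closed formula for $Filter[a](\varphi)$.

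Step 3 conjoins each observed literal $l$, because $C\wedge l\equiv C|_l\wedge l$. It leaves $l$ as the only conjunct that mentions its fluent $f$. So $V_f(M)=\{l\}$, the formula is still closed, and its $f$-width is 1. Every step makes a bounded number of passes over each factor and stays within that factor's vocabulary. This proves part 1 and the first claim of part 3. For the second claim, $\varphi\models a^l$ implies $Filter[a](\varphi)\models l$, so conjoining $l$ changes nothing.

Step 1 adds one literal to a clause, Step 2 adds clauses of length two, and Step 3 only shortens clauses, drops them or adds unit clauses. This gives parts 2 and 4, since for a CNF input each conjunct from Step 0 is a disjunction of two CNFs, which we can multiply out. $\square$

We next bound the size of the formula over a whole sequence. A known effect that is included in the observation, as in part 3, counts as observing its fluent.

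**Corollary 5 (Indefinite Compactness)** *Fix $k\ge1$. Apply Guard-SLAF repeatedly from a fluent-factored $\varphi_0$, deleting duplicate clauses of length at most $k$. Suppose that every fluent is observed at least once in any $k$ consecutive steps. Then the size of every formula, and the time for every step, are $O(|\varphi_0|+nm^k)$.*

*If $\varphi_0$ is given as a closed $k$-CNF in which fluents occur only in unit clauses, then every formula is a $k$-CNF. This includes TRUE and any consistent conjunction of literals.*

PROOF. A conjunct that mentions $f$ gains one literal per step until $f$ is observed. It then disappears or loses $f$, and never changes again. Up to that point, a unit clause passes through Step 1 at most $k$ times, and a clause from Step 2 at most $k-1$ times. Either kind can reach $k+1$ literals only in a step where $f$ is observed, and Step 3 then shortens or drops it. So these clauses have at most $k$ literals at the end of every step.

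There are $6m+2$ literals over $L_f$, hence at most $(6m+3)^k$ such clauses per fluent, even when counted as ordered lists. Radix sorting removes duplicates within the stated time. All other conjuncts descend from the closed form of $\varphi_0$. Each gains at most $k$ literals, and none is copied. $\square$

For $k=4$ and $\varphi_0=TRUE$ we get a 4-CNF of size $O(nm^4)$. This is within the 5-CNF and $O(nm^5)$ bounds of [1], and agrees with the $k$-CNF bound stated in [2].

It remains to translate the result into the notation of [1]. Put $expl_l=\psi_f|_l$. Then

$$\varphi_f\equiv(\neg f\vee expl_f)\wedge(f\vee expl_{\neg f})\wedge\xi_f,$$

which is Amir's *$f$-free form*. Substituting $l$ into (2) shows that Steps 1 and 2 replace $expl_l$ by

$$\neg a^{\neg l}\wedge(\neg a^{f\circ}\vee expl_l)\ \equiv\ a^l\vee(a^{f\circ}\wedge expl_l).\tag{3}$$

Both sides are true under $a^l$, false under $a^{\neg l}$, and equal to $expl_l$ under $a^{f\circ}$. On observing $l$, Step 3 conjoins the new $expl_l$ to $\xi_f$, and sets $expl_l$ to TRUE and $expl_{\neg l}$ to FALSE.

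These are the assignments of Procedure AE-STRIPS-SLAF [1, Figure 4]. So that procedure is exact once its input has been closed, and Guard-SLAF writes its output in the clausal form promised by Corollary 18 of [1]. Its elimination of subsumed clauses is not needed, and we do not include it in the time bound. Neither procedure tests whether $\varphi\models a^l$; that case of the width bound holds up to equivalence, as in part 3. Theorems 16 and 17 of [1] now follow as well.

**Corollary 6 (Factored Progression)** *For fluent-factored $\varphi$ we have $Filter[a](\varphi)\equiv\bigwedge_f\chi_f$, where*

$$\chi_f=(\varphi_f|_f\vee\varphi_f|_{\neg f})\wedge\bigwedge_{l\in\{f,\neg f\}}\Big(l\Rightarrow\big(a^l\vee(a^{f\circ}\wedge\varphi_f|_l)\big)\Big).$$

*Moreover, $\chi_f$ represents $Filter[a](\varphi_f)$ in the domain whose only fluent is $f$.*

PROOF. Run Steps 0–2 and apply (3), using $\varphi_f|_l=\xi_f\wedge\psi_f|_l$. For the last claim, take $\mathcal P=\{f\}$. $\square$

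The first conjunct of $\chi_f$ is $\exists f\,\varphi_f$, the strongest $f$-free consequence of $\varphi_f$. In the second, [1] prints $\varphi_f\Rightarrow l$ where we have $\varphi_f|_l$. Read as a material implication, the printed formula is trivially true under the hypothesis $l$, and would forget the value of a kept fluent.

### 4.2 Successful Actions with Unknown Preconditions

The same argument covers the setting of [2] in which actions have unknown preconditions and every recorded execution succeeds. For $l\in\{f,\neg f\}$, add to $L_f$ the propositions $a^{[l]}$, meaning that $l$ is a precondition of $a$. Let *base* forbid $a^{[f]}\wedge a^{[\neg f]}$. Filtering with $a$ now begins by discarding the pairs that violate a precondition of $a$.

Insert one operation between Steps 0 and 1. For every $f$ and $l\in\{f,\neg f\}$, add

- the clause $\neg a^{[l]}\vee l$, and
- the conjunct $\neg a^{[l]}\vee C|_l$, for each conjunct $C$ of the old $\psi_f$.

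**Corollary 7 (Unknown Preconditions)** *For successful executions, the extended procedure satisfies part 1 of Theorem 4. Under the observation hypothesis of Corollary 5, with duplicate clauses of length at most $k+1$ deleted, its formulae have size $O(|\varphi_0|+nm^{k+1})$.*

PROOF. The additions have linear size. Those of the first kind say that the preconditions hold, and together with $\varphi$ they imply those of the second kind. Let $M$ satisfy the new $\xi_f$. If $a$ has no precondition on $f$, then $V_f(M)$ is unchanged. If it has precondition $l$, the second kind ensures that $l$ was in $V_f(M)$, so the new set is $\{l\}$. The formula is therefore closed, and the proof of Theorem 4 applies unchanged.

Clauses of the first kind enter just before Step 1, so they grow one literal longer than those of Step 2. Conjuncts of the second kind are fluent-free, and are no longer than $C$ when $C$ is a clause. Each initial conjunct is copied at most $2k$ times. Now count as in Corollary 5. $\square$

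A $k$-CNF bound is stated for this setting in [2]. With our way of counting steps, the extra literal can be needed. For $k=1$, starting from TRUE and observing $f$ after $a$ yields $\neg a^{f\circ}\vee\neg a^{[\neg f]}$, which unit clauses cannot replace.

### 4.3 Necessity of the Conventions

The proofs above do not depend on this section. It shows why the conventions in our statements are needed.

*The input must be closed.* Take $expl_f=expl_{\neg f}=b^f$ and $\xi_f=TRUE$. This $f$-free form is equivalent to $b^f$. Updating it by (3) for an action $a\ne b$, without closing it, admits a pair that satisfies $f\wedge a^f\wedge\neg b^f$. An excluded model has returned. So the procedure of [1] is not exact on arbitrary $f$-free forms, and Step 0 repairs it without restricting the input.

*The width bound needs $k\ge1$.* The formula TRUE has $f$-width 0. After one unobserved action, the possible values of $f$ depend on the model. Unit clauses on $f$ cannot express this.

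*The one-time quadratic cost of CNF is unavoidable.* For distinct actions $a,b_1,\dots,b_r,c_1,\dots,c_r$, let

$$\varphi=\bigwedge_{i\le r}(f\vee b_i^f)\wedge(\neg f\vee c_i^f).$$

Take any CNF for $Filter[a](\varphi)$. Set $f$ true and let $a$ make $f$ true. For every other action $d$, substitute FALSE for $d^{\neg f}$ and $\neg d^f$ for $d^{f\circ}$. The result is a CNF for $(\bigwedge_i b_i^f)\vee(\bigwedge_j c_j^f)$. Each of the $r^2$ assignments with exactly one $b_i^f$ and one $c_j^f$ false violates some clause. If two violated the same clause, so would their coordinatewise disjunction, which satisfies the formula. Hence $r^2$ clauses are needed, while $|\varphi|=O(r)$.

*The size must depend on how often fluents are observed.* Take one fluent $f$, let $1\le k<m$, and fix an action $z$. Let $\mathcal F$ be any family of $k$-element subsets of $\mathcal A\setminus\{z\}$. Start from TRUE. For each $S\in\mathcal F$, execute $z$ and observe $\neg f$, then execute the actions of $S$ and observe $f$ after the last. Thus $f$ is observed at least once every $k$ steps.

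For a $k$-element set $T\subseteq\mathcal A\setminus\{z\}$, consider the model in which $z$ makes $f$ false, the actions of $T$ keep it, and all others make it true. This model survives exactly when $T\notin\mathcal F$. Different families therefore give different belief states, and any exact representation needs $\Omega\big(\binom{m-1}{k}\big)$ bits for one of them. So the exponent $k$ in Corollary 5 is optimal, and without a bound on $k$ no size bound polynomial in $n$ and $m$ is possible.

## 5 Conclusions

We proved that fluent-factored knowledge about always-executable STRIPS actions can be filtered exactly in linear time, given observations that are conjunctions of literals. It stays compact when every fluent is observed at bounded intervals. Once an action model is fixed, the possible states form a product of sets, and an action keeps each set or replaces it by a singleton. Correctness requires only that these sets be nonempty. A single normalization establishes this, and every later update preserves it.
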